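# Optimal Distribution-Free Upper Bounds on the Bayes Error from Nearest-Neighbor Label Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wisler, Berisha, Spanias and Hero bound the binary Bayes error, in the large-sample limit, by a weighted histogram of the label counts in $k$-point neighborhoods. We call a count statistic *valid* if its mean is at least the Bayes error at every sample size, for every distribution with a density, in every dimension. We characterize the valid linear count statistics and determine their smallest worst-case asymptotic excess, or slack.

For the histogram of Wisler et al., no valid weights improve on the nearest-neighbor bound given by $k=2$. For even $k$ the best choice is the parity of the count, whose slack tends to $1/2$. If the center's label is kept separate from the count, nonnegative weights achieve $(0.1699\ldots+o(1))/\sqrt k$ and no better, which matches majority vote. Signed weights achieve exactly the error of best degree-$k$ polynomial approximation to $|z|$ on $[-1,1]$, which is $(0.2801\ldots+o(1))/k$. No statistic of degree $k$ in the labels does better.

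We also obtain a distribution-free upper confidence bound from $N$ samples. For $s$-Hölder posteriors on $[0,1]^d$, with $s\le1$ and $d>2s$, its expected excess is $O((N\log N)^{-s/(2s+d)})$. This is of smaller order than the minimax excess risk of classification.

## I. Introduction

An upper bound on the Bayes error certifies that two classes can be told apart. Such a certificate is most useful when it needs no assumptions. The leave-one-out error of a classifier is one example: its mean is at least the Bayes error for every distribution and sample size. For majority vote among $k$ neighbors, however, the limiting error can exceed the Bayes error by about $0.17/\sqrt k$ [4].

Wisler, Berisha, Spanias and Hero [1] take a different route. They count the class-1 labels in the set formed by each sample and its $k-1$ nearest neighbors. The histogram of these counts converges to the integrals of the Bernstein basis polynomials of the posterior $\eta$. Every degree-$k$ polynomial above $\min(\eta,1-\eta)$ therefore gives an asymptotic upper bound, and their fitted polynomial improves on the $D_p$ bound of [2]. They observe that this argument does not cover finite samples.

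This paper determines how much of the improvement survives when the bound must hold in expectation for every sample size, distribution and dimension. There are three answers.

1. **With the histogram of [1], none survives.** Every valid weighting has a limit at least as large as the $D_p$ bound, and increasing $k$ only raises the lower limit that we prove. Continuous nonlinear functions of the histogram do not help (Theorem 2). A weaker obstruction is already present on the real line (Theorem 3).
2. **With the center's label kept separate and nonnegative weights, majority vote is asymptotically optimal** in worst-case slack (Theorem 4).
3. **With the center's label kept separate and signed weights, validity costs nothing.** For every $k\ge2$, the polynomial majorant with the smallest worst-case slack is the limit of a valid statistic (Theorem 5). This lowers the slack from order $k^{-1/2}$ to order $k^{-1}$.

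Section II fixes notation, and Section III characterizes validity. Section IV treats the statistics of [1]. Section V finds the optimal weights and extends the construction to other divergences. Section VI accounts for sampling variability, and Section VII concludes. The proofs are in the appendices.

### A. Related Work

Nearest-neighbor bounds on the Bayes error go back to Cover and Hart [3]. Devroye [4] found the sharp constant for majority vote; see also [5]. His bound is the tightest earlier one we know of that uses $k$ neighbors and holds in expectation at every sample size. Other combinations of neighbor labels were studied asymptotically in [6], [7]. Distribution-free confidence bounds are usually obtained through a trained classifier or a learned projection, as in [8].

Unbiased estimation of polynomial approximants was developed for nonsmooth functionals in [9]–[11], where it gives logarithmic gains of the kind seen in Section VI. Bernstein's constant appears in [10]. For binomial mixtures, the resolution $1/k$ and the cost of large coefficients are studied in [12]–[15]. In particular, Lin et al. [15] use a bounded polynomial approximation of the sign function to build intervals that are valid for every mixing law.

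When $k$ labels share one success probability, as with repeated labels or points from one cell of a fixed partition, any polynomial majorant gives a valid bound. A sample and its nearest neighbors need not share one, and that difference is the subject of this paper.

We borrow several tools. Conditioning on the distance to the next neighbor is standard; see [16]. Our counterexamples exploit hubs, which are points that belong to many neighborhoods [17]. The sufficiency half of our criterion is a form of the variational bound on $f$-divergences [18]. The tangent construction in Theorem 6 is the usual first-order correction [19].

## II. Problem Setup

Let $(\mathbf x_i,y_i)$, $1\le i\le N$, be i.i.d. in $\mathbb R^d\times\{0,1\}$. Throughout, the features have a density $f$ and distances are Euclidean, so ties have probability zero. The posterior $\eta(\mathbf x)=P[y=1\mid\mathbf x]$ is an arbitrary measurable function. For a fixed continuous $g:[0,1]\to\mathbb R$, put

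$$G=\int g(\eta(\mathbf x))f(\mathbf x)\,d\mathbf x .$$

The choice $g_B(\eta)=\min(\eta,1-\eta)$ gives the Bayes error $L^*$. The $D_p$ bound is $\int 2\eta(1-\eta)f$, which is also the limiting error of the 1-nearest-neighbor rule.

Fix $2\le k\le N$ and write $n=k-1$. Let $r_i$ be the number of class-1 labels among the $n$ nearest neighbors of $\mathbf x_i$, excluding $\mathbf x_i$ itself. Given real weights $w(y,r)$, define

$$T_w=\frac1N\sum_{i=1}^N w(y_i,r_i).$$

We call the weights *pooled* if $w(y,r)=w_{y+r}$. These give the statistics of [1], namely $T_w=\sum_{r=0}^k w_r\rho_r$, where $\rho_r$ is the fraction of indices with $y_i+r_i=r$.

Let $h_{r,n}(q)=\binom nr q^r(1-q)^{n-r}$, and set

$$\ell_w(\eta,q)=\sum_{r=0}^n\big[(1-\eta)w(0,r)+\eta\, w(1,r)\big]h_{r,n}(q),\qquad P_w(q)=\ell_w(q,q).$$

Thus $\ell_w(\eta,q)$ is the mean weight when the center has posterior $\eta$ and its neighbors have posterior $q$. Every function that is affine in $\eta$ and a polynomial of degree at most $n$ in $q$ equals $\ell_w$ for exactly one $w$.

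The weights are *valid in dimension $d$* for $g$ if $\mathbb E T_w\ge G$ for every $N\ge k$ and every distribution on $\mathbb R^d\times\{0,1\}$ with a feature density. They are *valid* if this holds for every $d$. Their *slack* is

$$\Gamma(w)=\max_{0\le q\le1}\,[P_w(q)-g(q)].$$

By Lemma 1 below, this is the largest value of $\lim_{N\to\infty}\mathbb ET_w-G$ over all distributions.

Let $E_k(g)$ be the error of best uniform approximation to $g$ on $[0,1]$ by polynomials of degree at most $k$. Let $b_k$ be the corresponding error for $|z|$ on $[-1,1]$, so that $b_k=2E_k(g_B)$. Bernstein proved that $kb_k$ converges [20], and the limit is $\beta=0.2801\ldots$ [21].

## III. Characterization of Valid Weights

The mean of $T_w$ has an exact expression at every sample size. Let $\mathcal B$ be the open ball centered at $\mathbf x_1$ whose radius $R$ is the distance to the $k$th nearest other sample. If $N=k$, take $\mathcal B=\mathbb R^d$. Define the local average

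$$\bar\eta=\int_{\mathcal B}\eta f\Big/\int_{\mathcal B}f .$$

**Lemma 1.** *For all weights, distributions and $N\ge k$,*

$$\mathbb ET_w=\mathbb E\,\ell_w(\eta(\mathbf x_1),\bar\eta).\tag{1}$$

*For fixed weights and a fixed distribution, this tends to $\int P_w(\eta)f$ as $N\to\infty$.*

An asymptotic bound therefore needs only $\ell_w(q,q)\ge g(q)$. This is the constraint that [1] imposes on a grid. Validity requires the inequality off the diagonal as well.

**Theorem 1.** *Let $g$ be continuous. The weights $w$ are valid for $g$ if and only if*

$$\ell_w(\eta,q)\ge g(\eta)\qquad\text{for all }(\eta,q)\in[0,1]^2.\tag{2}$$

*If (2) fails, there are a dimension $d$, a number $\varepsilon>0$, and distributions $\mathcal D_N$ in that dimension such that $N$ samples from $\mathcal D_N$ satisfy $T_w\le G(\mathcal D_N)-\varepsilon$ with probability tending to one.*

Both results are proved in Appendix A. The distributions $\mathcal D_N$ consist of many stars, each with a dense hub and many sparse leaves. Most samples fall in the leaves and find all their neighbors in a hub, so $\eta$ and $q$ can be prescribed independently.

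## IV. Limits of Pooled Counts

In this section $g=g_B$.

### A. Validity in Every Dimension

A pooled count does not record which label belongs to the center. Appendix B shows that a $\mathrm{Bin}(k,q)$ count can be reproduced exactly by a mixture in which, with probability $1-|2q-1|^k$, the center's label is a fair coin. A valid bound must allow for that explanation of the data.

**Theorem 2.** *Let $k\ge2$.*

*(a) All valid pooled weights satisfy*

$$P_w(q)\ \ge\ \frac{1-|2q-1|^k}{2}\ \ge\ 2q(1-q),\qquad 0\le q\le 1,\tag{3}$$

*and hence*

$$\Gamma(w)\ge\frac12\Big(1-\frac1k\Big)k^{-1/(k-1)}.\tag{4}$$

*For even $k$, the parity weights $w_r=\mathbf 1\{r\text{ odd}\}$ are valid. They give equality in (4) and, for every $q$, in the first inequality of (3).*

*(b) Let $\Psi$ be a continuous function of the histogram $\rho=(\rho_0,\dots,\rho_k)$, and let $\alpha>0$. Suppose that for each $d$ there are margins $t_{N,d}\to0$ as $N\to\infty$ such that*

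$$P[\Psi(\rho)+t_{N,d}\ge L^*]\ge\alpha$$

*for every $N\ge k$ and every distribution in dimension $d$. Then for every distribution, the limiting histogram $H=(\int h_{r,k}(\eta)f)_{r=0}^k$ satisfies*

$$\Psi(H)\ge\int\frac{1-|2\eta-1|^k}{2}\,f .$$

Consequently, pooled weights whose limit beats the $D_p$ bound on even one distribution are not valid. This includes the fitted bound of [1], although it does not contradict the asymptotic statements made there. Part (b) also covers weights that are fitted continuously from $\rho$.

### B. Validity in a Fixed Dimension

The proof of Theorem 2 uses large dimensions. The next result, proved in Appendix C, shows that an obstruction remains in every fixed dimension.

**Theorem 3.** *Fix $d\ge1$, and consider pooled weights that are valid in dimension $d$.*

*(a) If $k\ge3$, then $P_w(q)>2q(1-q)$ for all sufficiently small $q>0$.*

*(b) Suppose $\mathbb R^d$ contains $J$ unit vectors at pairwise distances greater than $1$. Then every sequence $w^{(k)}$ of such weights satisfies*

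$$\liminf_{k\to\infty}\Gamma(w^{(k)})\ge\frac12\cdot\frac{\sqrt{J+1}-1}{\sqrt{J+1}+1}.$$

On the line, $J=2$ gives $0.133\ldots$, which exceeds the slack $1/8$ of the $D_p$ bound. In three dimensions, the vertices of an icosahedron give $J=12$ and the value $0.282\ldots$.

## V. The Tightest Valid Bounds

We now let the weights depend on $y$ and $r$ separately.

### A. Nonnegative Weights

The leave-one-out error of any classifier based on $r$ has nonnegative weights. No valid nonnegative weights improve asymptotically on majority vote, whether or not they come from a classifier. Let $Q$ denote the standard normal upper tail. The following result is proved in Appendix D.

**Theorem 4.** *The infimum of $\Gamma(w)$ over nonnegative weights valid for $g_B$ is $(c_0+o(1))/\sqrt k$, where $c_0=\max_{t>0}tQ(t)=0.1699\ldots$.*

### B. Signed Weights

Condition (2) constrains the values of the polynomials $\ell_w(0,\cdot)$ and $\ell_w(1,\cdot)$, but it permits negative Bernstein coefficients. We use this freedom for functions of the form

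$$g(\eta)=a(\eta)-\kappa|\eta-c|,\qquad a\text{ affine},\quad\kappa>0,\quad 0<c<1.\tag{5}$$

These include the Bayes error and its cost-sensitive versions. For known class priors, they also include the negatives of the hockey-stick divergences $\int(f_1-\lambda f_0)_+$, $\lambda>0$, between the class densities $f_0$ and $f_1$.

The construction rests on a property of best approximations.

**Lemma 2.** *Let $k\ge2$ and $0<c<1$. Let $p$ be the best uniform approximation to $|q-c|$ on $[0,1]$ of degree at most $k$, and let $E$ be its error. Then*

$$F(q)=\frac{p(q)-E}{q-c}$$

*is a polynomial of degree at most $k-1$, and $|F|\le1$ on $[0,1]$.*

Expand $F=\sum_{r=0}^n v_rh_{r,n}$ and define

$$w^*(y,r)=a(y)-\kappa(y-c)v_r .\tag{6}$$

**Theorem 5.** *Let $k\ge2$ and let $g$ have the form (5).*

*(a) The weights $w^*$ are valid, and $\Gamma(w^*)=2E_k(g)$. For every distribution and every $N\ge k$,*

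$$0\le\mathbb ET_{w^*}-G\le2E_k(g)+2\kappa\,\mathbb E|\eta(\mathbf x_1)-\bar\eta|.\tag{7}$$

*(b) Fix $N$, $d$ and $f$. Let $T$ be any polynomial of degree at most $k$ in the labels, with coefficients that are integrable functions of all the features. If $0\le\mathbb ET-G\le\Gamma$ for every constant posterior, then $\Gamma\ge2E_k(g)$. This part holds for every continuous $g$.*

*In particular, the smallest slack of valid weights for the Bayes error is exactly $b_k=(\beta+o(1))/k$.*

The proofs are in Appendix E. Part (b) applies to any sum of terms that each read at most $k$ labels selected from the features. Changing the graph or using distances therefore cannot improve the constant, even in a fixed dimension. Note also that (7) does not involve the size of the weights.

*Example:* Take the Bayes error with $k=4$, and write $z=2q-1$. Then $F\approx1.9303z-1.0655z^3$, and

$$\big(w^*(0,r)\big)_{r=0}^3\approx(0.068,\,-0.354,\,1.354,\,0.932),\qquad w^*(1,r)=1-w^*(0,r).$$

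Formally, this is the error of a rule that predicts class 1 with "probability" $1.354$ when two of its three neighbors have label 1. No such classifier exists. Validity requires only that the binomial averages of these four numbers lie in $[0,1]$, and they do.

Table I compares the three constructions.

**Table I.** Slack for the Bayes error. The values of $b_k$ are from [21].

| $k$ | Best valid pooled weights | Majority of $k-1$ neighbors | Best valid weights |
|---|---|---|---|
| 2 | 0.125 | 0.125 | 0.125 |
| 4 | 0.236 | 0.087 | 0.068 |
| 6 | 0.291 | 0.071 | 0.046 |
| 10 | 0.348 | 0.054 | 0.028 |
| $k\to\infty$ | $\to1/2$ | $\sim c_0/\sqrt k$ | $\sim\beta/k$ |

### C. Other Divergences

For fixed class priors, the negative of an $f$-divergence has a concave $g$, and valid weights give a lower bound on the divergence. When $g$ is continuous, validity preserves every power rate of approximation.

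**Theorem 6.** *Let $g$ be continuous and concave on $[0,1]$, and let $\Gamma_k^*(g)$ be the infimum of the slack over valid weights. For each $\alpha>0$,*

$$\Gamma_k^*(g)=O(k^{-\alpha})\quad\Longleftrightarrow\quad E_k(g)=O(k^{-\alpha}).$$

Appendix F derives this from Theorem 1 and a result on convex approximation [22]. It applies to the squared Hellinger distance and the Jensen–Shannon divergence. It excludes the Kullback–Leibler divergence, whose $g$ is unbounded.

## VI. Confidence Bounds

Signed weights can be large, so we must check that the gain survives sampling variability. We keep the weights moderate by taking $F$ of degree much smaller than $k$.

**Theorem 7.** *Fix $s\in(0,1]$ and $d>2s$. For each sufficiently large $N$ there are a neighborhood size $k$, weights $w$ and a margin $t_N$, depending only on $(N,d,s)$, such that $U_N=T_w+t_N$ has the following properties.*

*(a) For every distribution with a feature density on $\mathbb R^d$, $P[U_N\ge L^*]\ge1-1/N$.*

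*(b) If the features lie in $[0,1]^d$ and $|\eta(\mathbf x)-\eta(\mathbf x')|\le\Lambda\|\mathbf x-\mathbf x'\|^s$, then*

$$\mathbb EU_N-L^*\le C(d,s,\Lambda)\,(N\log N)^{-s/(2s+d)}.$$

The proof is in Appendix G. The density $f$ need not be smooth, bounded, or bounded away from zero.

For comparison, fix $\Lambda>0$. Every learning rule has expected excess risk at least $c'N^{-s/(2s+d)}$ for some distribution in the class in (b) [23, Theorem 3.5, with margin exponent zero]. Suppose a nonnegative statistic bounds the error probability of a trained classifier with confidence $1-1/N$. Its worst-case expected excess over $L^*$ is then at least $c'N^{-s/(2s+d)}-1/N$. Thus $U_N$ has a better worst-case rate than every bound obtained by training and validating a classifier.

## VII. Conclusion

The polynomial method of [1] can be made distribution-free with no loss in worst-case asymptotic slack. Two changes are needed for this: the center's label must be kept out of the count, and negative weights must be allowed. With both, the optimal slack for the Bayes error is exactly $b_k$. Pooled weights have optimal slack tending to $1/2$, and nonnegative weights remain at order $k^{-1/2}$.

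The margin in Theorem 7 contains a constant that grows exponentially with $d$. That theorem establishes a rate, and we make no claim about its performance at moderate sample sizes. We have not proved a matching lower bound for that rate. The exact optimum for pooled weights in a fixed dimension also remains open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Condition on $\mathbf x_1$ and $\mathcal B$. The distances from $\mathbf x_1$ to the other samples are i.i.d. with a continuous law. Hence the $n$ other samples in $\mathcal B$, listed in index order, are i.i.d. from the sampling distribution conditioned on $\mathbf x\in\mathcal B$. It follows that $r_1\sim\mathrm{Bin}(n,\bar\eta)$, independently of $y_1\sim\mathrm{Bern}(\eta(\mathbf x_1))$. Exchangeability gives (1).

For fixed $k$, $R\to0$ almost surely as $N\to\infty$. Lebesgue's differentiation theorem, applied to $\eta f$ and to $f$, gives $\bar\eta\to\eta(\mathbf x_1)$ almost surely. The limit follows by bounded convergence. ∎

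We need two further lemmas. By Stone's lemma, there is a constant $\gamma_d$ such that, almost surely, each sample is among the $n$ nearest neighbors of at most $\gamma_dn$ others [5, Corollary 11.1]. Put

$$K(w)=\max w-\min w+2\gamma_dn\max_{y,r}|w(y,r+1)-w(y,r)|.$$

**Lemma 3.** *For every distribution in dimension $d$ and every $t>0$, each of the events $T_w-\mathbb ET_w>t$ and $T_w-\mathbb ET_w<-t$ has probability at most $\exp(-2Nt^2/K(w)^2)$.*

*Proof.* Replace sample $j$ by an independent copy. Its own term changes by at most $\max w-\min w$. For $i\ne j$, the count $r_i$ changes by at most one, and only if $j$ is a neighbor of $i$ before or after the replacement. There are at most $2\gamma_dn$ such indices. So $T_w$ changes by at most $K(w)/N$ almost surely, and McDiarmid's inequality [5, Theorem 9.2] applies. ∎

For a probability law $\pi$ on $[0,1]^2$, define a law $\mu_\pi$ for $(y,r)$ as follows. Draw $(\eta,q)\sim\pi$, and then draw $y\sim\mathrm{Bern}(\eta)$ and $r\sim\mathrm{Bin}(n,q)$ independently. Let $\hat\mu$ be the empirical law of the pairs $(y_i,r_i)$.

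**Lemma 4.** *Fix $k$, $\pi$, a continuous $g$, and $\varepsilon>0$. There are a dimension $d$ and, for all large $N$, distributions $\mathcal D_N$ in that dimension such that*

$$|G(\mathcal D_N)-\mathbb E_\pi g(\eta)|\le\varepsilon,\qquad P\big[\|\hat\mu-\mu_\pi\|_1>\varepsilon\big]\to0.$$

*Proof.* Both $\mu_\pi$ and $\mathbb E_\pi g(\eta)$ are weakly continuous in $\pi$. We may therefore assume that $\pi$ is uniform on a finite list $(\eta_j,q_j)$, $1\le j\le I$. Take a large integer $\lambda$, and put $d=\lambda^3$ and $M=I\lfloor N/(I\lambda^2)\rfloor$.

A star consists of balls of radius $1/20$: a hub centered at the origin, and $d$ leaves centered at the coordinate unit vectors. Place $M$ translates of the star with hub centers at mutual distance at least $10$. Give each star mass $1/M$. Put a fraction $1/\lambda$ of that mass on the hub and divide the rest equally among the leaves, uniformly within each ball.

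Assign $M/I$ stars to each type $j$. In a star of type $j$, let the posterior be $q_j$ on the hub and $\eta_j$ on the leaves. Then

$$|G(\mathcal D_N)-\mathbb E_\pi g(\eta)|\le2\|g\|_\infty/\lambda .$$

Let $\mathcal A$ be the event that $\mathbf x_1$ is the only sample in some leaf and that the hub of its star contains at least $n$ samples. Since $N/M\to\lambda^2$,

$$\limsup_{N\to\infty}P[\mathcal A^c]\le\frac1\lambda+\frac{\lambda^2}{d}+P[\mathrm{Poisson}(\lambda)<n].$$

The right side tends to zero as $\lambda\to\infty$.

Distances from a leaf to its hub are at most $1.1$, while distances between different leaves exceed $1.3$. On $\mathcal A$, all $n$ neighbors of $\mathbf x_1$ therefore lie in the hub. By symmetry, the type of the star containing $\mathbf x_1$ is uniform and independent of $\mathcal A$. The labels are independent given the features, so the law of $(y_1,r_1)$ given $\mathcal A$ is $\mu_\pi$.

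Hence $\|\mathbb E\hat\mu-\mu_\pi\|_1\le2P[\mathcal A^c]$. Fix $\lambda$ large enough, and apply Lemma 3 to the indicator of each of the $2k$ values of $(y,r)$. ∎

*Proof of Theorem 1.* If (2) holds, then (1) gives validity. Suppose instead that $\ell_w(\eta_0,q_0)<g(\eta_0)$, and let $\pi$ be the point mass at $(\eta_0,q_0)$. We have $T_w=\int w\,d\hat\mu$ and $\int w\,d\mu_\pi=\ell_w(\eta_0,q_0)$. Lemma 4, with a small enough tolerance, gives the last assertion of the theorem. Since $T_w$ is bounded, $\mathbb ET_w<G(\mathcal D_N)$ for large $N$, so $w$ is not valid. ∎

## Appendix B: Proof of Theorem 2

For each $q_0\in[0,1]$ we construct a law $\pi_{q_0}$ such that

$$y+r\sim\mathrm{Bin}(k,q_0)\ \text{ under }\mu_{\pi_{q_0}},\qquad \mathbb E_{\pi_{q_0}}g_B(\eta)=\frac{1-|2q_0-1|^k}{2}.\tag{8}$$

Let $z=2q_0-1$. If $z=0$, use the point mass at $(\frac12,\frac12)$. If $z>0$, put mass $z^k$ at $(1,1)$. Spread the remaining mass over the points $(\frac12,\frac{1+t}2)$, $z\le t\le1$, with density $kz^kt^{-k-1}$ in $t$. This density integrates to $1-z^k$, which gives the second part of (8).

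For the first part, use generating functions in a variable $\zeta$. Put $u=(1+\zeta)/2$ and $v=(\zeta-1)/2$, so that a $\mathrm{Bern}(\frac{1+t}2)$ variable has generating function $u+vt$. Since

$$\frac{d}{dt}\Big(\frac ut+v\Big)^k=-kt^{-k-1}u(u+vt)^{k-1},$$

the generating function of $y+r$ is

$$z^k(u+v)^k+z^k\int_z^1kt^{-k-1}u(u+vt)^{k-1}\,dt=(u+vz)^k .$$

This proves (8) for $z>0$. For $z<0$, exchange the two labels.

*(a)* For valid pooled weights, (8) and Theorem 1 give

$$P_w(q_0)=\mathbb E_{\pi_{q_0}}\ell_w(\eta,q)\ge\mathbb E_{\pi_{q_0}}g_B(\eta)=\frac{1-|z|^k}2 .$$

The second inequality of (3) is $|z|^k\le z^2$. Since $g_B(q_0)=(1-|z|)/2$, maximizing $(z-z^k)/2$ over $[0,1]$ gives (4).

The parity weights have

$$\ell_w(\eta,q)=\frac{1-(1-2\eta)(1-2q)^{k-1}}2\ge\frac{1-|1-2\eta|}2=g_B(\eta),$$

so they are valid. For even $k$, setting $\eta=q$ gives the stated equalities.

*(b)* Given a distribution, let $\pi$ be the mixture of the laws $\pi_{q_0}$ with $q_0$ distributed as $\eta(\mathbf x)$. By (8), the law of $y+r$ under $\mu_\pi$ is $H$, and $\mathbb E_\pi g_B(\eta)$ is the claimed lower bound.

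Suppose $\Psi(H)<\mathbb E_\pi g_B(\eta)$. Lemma 4 and the continuity of $\Psi$ give a fixed $d$, a number $\varepsilon>0$ and distributions $\mathcal D_N$ for which $\Psi(\rho)\le L^*(\mathcal D_N)-\varepsilon$ with probability tending to one. This contradicts the hypothesis once $t_{N,d}<\varepsilon$. ∎

## Appendix C: Proof of Theorem 3

*(a)* Taking $\eta\equiv0$ gives $w_0\ge0$. If $w_0=P_w(0)>0$, the claim follows by continuity. Suppose $w_0=0$, and take $N=k+1$. Use two distant unit balls, the first with mass $1-\varepsilon$ and posterior $0$, the second with mass $\varepsilon$ and posterior $1/2$.

If no sample falls in the second ball, then $T_w=0$. If exactly one does, its pooled count equals its own label, and all other pooled counts are zero. Hence

$$\mathbb ET_w=\varepsilon w_1/2+O(\varepsilon^2),\qquad L^*=\varepsilon/2 .$$

Validity forces $w_1\ge1$. Therefore $P_w'(0)=k(w_1-w_0)\ge k>2$, which proves the claim.

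*(b)* Put $\sigma=\sqrt{J+1}$ and $t=1/(\sigma+1)$, so that $1+Jt=\sigma$. Place a hub ball at the origin and leaf balls at the $J$ unit vectors. Choose their common radius so small that distances within a ball are less than all leaf-to-hub distances, and these are less than all distances between different leaves. Give the hub mass $1/\sigma$ and posterior $0$. Give each leaf mass $t/\sigma$ and posterior $1/2$. Take $N=\lceil\sigma(k+k^{2/3})\rceil$.

By Chebyshev's inequality, with probability tending to one the hub contains more than $k$ samples and each leaf contains fewer than $k$. On this event, $\bar\eta=0$ when $\mathbf x_1$ is in the hub. When $\mathbf x_1$ is in a leaf, $\mathcal B$ contains that leaf and otherwise meets only the hub.

Given $\mathbf x_1$, the mass of $\mathcal B$ has the $\mathrm{Beta}(k,N-k)$ law, so it converges in probability to $1/\sigma$. Thus $\bar\eta\to t/2$ in probability on the leaves, and

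$$L^*-\mathbb Eg_B(\bar\eta)\ \longrightarrow\ \frac{Jt}{\sigma}\cdot\frac{1-t}2=\frac{\sigma-1}{2(\sigma+1)}.\tag{9}$$

It remains to compare $\mathbb ET_w$ with $\mathbb Eg_B(\bar\eta)$ without any bound on the weights. For pooled weights, the slope of $\ell_w$ in $\eta$ is $\sum_r(w_{r+1}-w_r)h_{r,n}(q)=P_w'(q)/k$. Hence

$$\ell_w(\eta,q)=P_w(q)+\frac{\eta-q}{k}P_w'(q).\tag{10}$$

Write $\Gamma=\Gamma(w)$. Validity for constant posteriors gives $g_B\le P_w\le g_B+\Gamma$.

Let $\tau=k^{-1/2}$. Keeping the feature law fixed, consider the posteriors $\eta_u=(1-\tau)\eta+u$ for $0\le u\le\tau$. Each is within $\tau$ of $\eta$, and $\eta_u-\bar\eta_u$ does not depend on $u$. Moreover,

$$\Big|\frac1\tau\int_0^\tau P_w'(\bar\eta_u)\,du\Big|=\frac{|P_w(\bar\eta_\tau)-P_w(\bar\eta_0)|}{\tau}\le\frac{1/2+\Gamma}{\tau}.$$

Apply validity to each $\eta_u$, use (1) and (10), and average over $u$. Since $g_B$ is 1-Lipschitz,

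$$L^*-\tau\le\mathbb Eg_B(\bar\eta)+\tau+\Gamma+\frac{1/2+\Gamma}{\sqrt k}.$$

Together with (9), this proves the claim. ∎

## Appendix D: Proof of Theorem 4

The upper bound is the calculation of [4]. Majority vote, with ties counted as half an error, is valid. Its excess at $q=(1+z)/2$, $z>0$, is

$$z\big(P[S<n/2]+\tfrac12P[S=n/2]\big),\qquad S\sim\mathrm{Bin}(n,q).$$

Put $t=z\sqrt n$ and multiply by $\sqrt n$. The result converges to $tQ(t)$ uniformly for bounded $t$, by the Berry–Esseen theorem. It is always at most $te^{-t^2/2}$, by Hoeffding's inequality. The case $z<0$ is symmetric.

For the lower bound, take valid nonnegative weights along a subsequence on which $\sqrt n\,\Gamma\to\theta<\infty$. Write $A=\ell_w(0,\cdot)$ and $B=\ell_w(1,\cdot)$. Both are nonnegative, and (2) at $\eta=1/2$ gives $A+B\ge1$. We have

$$P_w(q)-g_B(q)=\begin{cases}q(A+B-1)+(1-2q)A,&q\le1/2,\\ (1-q)(A+B-1)+(2q-1)B,&q\ge1/2,\end{cases}\tag{11}$$

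where every term is nonnegative. Put $q_t=(1+\tanh(t/\sqrt n))/2$. By (11), $A(q_t)+B(q_t)\to1$ for every real $t$.

For $y\in\{0,1\}$, let $\nu_{y,n}$ be the nonnegative measure with mass $w(y,r)\binom nr2^{-n}$ at $(2r-n)/\sqrt n$. Then

$$\int e^{tu}\,d\nu_{y,n}(u)=\ell_w(y,q_t)\cosh^n(t/\sqrt n).$$

The moment generating function of $\nu_{0,n}+\nu_{1,n}$ thus tends to $e^{t^2/2}$, so this measure converges weakly to the standard normal law.

Along a further subsequence, $\nu_{0,n}$ and $\nu_{1,n}$ converge weakly. Their limits have densities $\psi$ and $1-\psi$ with respect to the normal law, where $0\le\psi\le1$. The integrals of $e^{tu}$ converge too, because those of $e^{2tu}$ are bounded. With $Z$ standard normal, we obtain

$$A(q_t)\to\mathbb E\psi(Z+t),\qquad B(q_t)\to1-\mathbb E\psi(Z+t).$$

For $t>0$, (11) gives $2\Gamma\ge\tanh(t/\sqrt n)\,[B(q_t)+A(q_{-t})]$. The total variation distance between $Z+t$ and $Z-t$ is $1-2Q(t)$. Therefore

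$$2\theta\ge t\,[1-\mathbb E\psi(Z+t)+\mathbb E\psi(Z-t)]\ge2tQ(t).$$

Maximizing over $t$ gives $\theta\ge c_0$. ∎

## Appendix E: Proofs of Lemma 2 and Theorem 5

*Proof of Lemma 2.* Let $e(q)=p(q)-|q-c|$. By Chebyshev's alternation theorem, there are $k+2$ points at which $e$ takes the values $\pm E$ alternately, and $E>0$. Fix such a set.

Call an alternation point a *tangency point* if it is not $0$, $c$ or $1$. At a tangency point, $p'(q)=\operatorname{sgn}(q-c)$. Let $j_-$ and $j_+$ be the numbers of tangency points to the left and right of $c$. Then $j_-+j_+\ge k-1\ge1$.

If $p$ were affine, its slope would be $\pm1$. Then $e$ would be monotone, which contradicts alternation. So $p''$ is a nonzero polynomial with at most $k-2$ zeros. Rolle's theorem, applied between consecutive tangency points on the same side of $c$, supplies

$$(j_--1)_++(j_+-1)_+\tag{12}$$

of these zeros.

*Step 1: $c$ is an alternation point, and $e(c)=E$.* Suppose $c$ is not an alternation point, so that $j_-+j_+\ge k$. The count (12) forces $j_-,j_+\ge1$ and accounts for every zero of $p''$. Let $u<c<v$ be the tangency points closest to $c$. They are consecutive alternation points, and $p''$ has no zero in $[u,v]$. Since $p'(u)=-1$ and $p'(v)=1$, we have $p''>0$ there. Both $u$ and $v$ are then strict local minima of $e$, which contradicts alternation.

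The derivative of $e$ jumps downward at $c$, so $c$ is not a local minimum. Hence $p(c)=e(c)=E$, and $F$ is a polynomial.

The point $c$ is not the first or last alternation point. Otherwise at least $k$ tangency points would lie on one side, and (12) would exceed $k-2$. From now on, let $u<c<v$ be the alternation points adjacent to $c$, so that $e(u)=e(v)=-E$.

*Step 2: $|F|\le1$.* The inequality $p(q)-E\le|q-c|$ is immediate. We show that $p(q)-E\ge-(q-c)$ for $q>c$. The case $q<c$ follows by reflection.

Put $V(q)=p(q)-E+q-c$. Then

$$V(u)=-2E,\qquad V(c)=0,\qquad V(q)\ge2(q-c)-2E\ge V(v)\ \text{ for }q\ge v.$$

Suppose $V(\xi)<0$ for some $\xi>c$. By the last inequality, we may take $\xi\le v$. The mean value theorem gives $t_1\in(u,c)$ and $t_2\in(c,\xi)$ with $V'(t_1)>0>V'(t_2)$.

There is also a point $t_3\in(t_2,v]$ with $V'(t_3)>0$. If $v<1$, take $t_3=v$, where $V'=2$. If $v=1$, note that the polynomial $1-q$ approximates $|q-c|$ with error $1-c$. So $E\le1-c$ and $V(1)\ge0>V(\xi)$, and the mean value theorem supplies $t_3$.

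It follows that $V'$ has a negative local minimum in $(t_1,t_3)$. If $j_-\ge1$, then $u$ is a tangency point and $V'(u)=0$, so $V'$ also has a positive local maximum in $(u,t_2)$. These are distinct zeros of $p''=V''$ in $(u,v)$, and (12) counts neither. Thus $p''$ has at least

$$j_-+1+(j_+-1)_+\ \ge\ j_-+j_+\ \ge\ k-1$$

zeros, a contradiction. ∎

*Proof of Theorem 5.* We begin with (b). If $\eta\equiv q$, the labels are i.i.d. and independent of the features. So $\mathbb ET=P(q)$ for a polynomial $P$ of degree at most $k$. If $0\le P-g\le\Gamma$, then $P-\Gamma/2$ approximates $g$ with error at most $\Gamma/2$. Hence $\Gamma\ge2E_k(g)$.

For (a), the weights (6) have

$$\ell_{w^*}(\eta,q)-g(\eta)=\kappa\big[\,|\eta-c|-(\eta-c)F(q)\big].\tag{13}$$

This is nonnegative by Lemma 2, so $w^*$ is valid. At $\eta=q$ it equals $\kappa(E-e(q))$, which is at most $2\kappa E=2E_k(g)$. Together with (b), this gives $\Gamma(w^*)=2E_k(g)$. Finally, (13) is $2\kappa$-Lipschitz in $\eta$, so it is at most $2E_k(g)+2\kappa|\eta-q|$. Substituting in (1) gives (7). ∎

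## Appendix F: Proof of Theorem 6

Theorem 5(b) gives $\Gamma_k^*(g)\ge2E_k(g)$. In the other direction, let $p$ be a concave polynomial of degree at most $n$ with $\|p-g\|_\infty\le\varepsilon$. The function

$$\ell(\eta,q)=p(q)+(\eta-q)p'(q)+\varepsilon$$

is affine in $\eta$ and has degree at most $n$ in $q$, so it equals $\ell_w$ for some $w$. Concavity gives $\ell(\eta,q)\ge p(\eta)+\varepsilon\ge g(\eta)$. Thus $w$ is valid and $\Gamma(w)\le2\varepsilon$.

Kopotun, Leviatan and Shevchuk [22] proved the following for every $\alpha>0$. If a continuous convex function on a compact interval has best degree-$n$ approximation error $O(n^{-\alpha})$, then its error of best approximation by convex polynomials of degree $n$ is also $O(n^{-\alpha})$. Applying this to $-g$ completes the proof. ∎

## Appendix G: Proof of Theorem 7

We first bound Bernstein coefficients. A related bound, with a prefactor that grows with $n$, is proved by generating functions in [13, Lemma 4.4]. We need a constant prefactor.

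**Lemma 5.** *If $F=\sum_{r=0}^nv_rh_{r,n}$ has degree at most $m\le n/2$, then*

$$\max_r|v_r|\le3e^{2m^2/n}\max_{[0,1]}|F|.$$

*Proof.* Normalize so that $\max|F|=1$. Since $v_0=F(0)$ and $v_n=F(1)$, we may assume $0<r<n$. Put $p=r/n$ and $\zeta=1-p+pe^{it}$. Extracting a Fourier coefficient gives

$$v_rh_{r,n}(p)=\frac1{2\pi}\int_{-\pi}^{\pi}\zeta^nF(pe^{it}/\zeta)\,e^{-irt}\,dt .$$

For $\zeta\ne0$, define $\xi\ge0$ by $\cosh\xi=1/|\zeta|$. The point $q=pe^{it}/\zeta$ satisfies $|q|+|1-q|=\cosh\xi$. Bernstein's bound for polynomials on ellipses gives $|F(q)|\le e^{m\xi}$.

For $0\le x\le1$,

$$\sup_\xi\,(x\xi-\log\cosh\xi)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\le x^2 .$$

Taking $x=2m/n$ gives $e^{m\xi}\le e^{2m^2/n}|\zeta|^{-n/2}$. Also,

$$|\zeta|^2=1-4p(1-p)\sin^2(t/2)\le\exp\big(-4p(1-p)t^2/\pi^2\big).$$

Therefore

$$|v_r|h_{r,n}(p)\le\frac{e^{2m^2/n}}{2\pi}\int_{\mathbb R}e^{-np(1-p)t^2/\pi^2}dt=\frac{\sqrt\pi\,e^{2m^2/n}}{2\sqrt{np(1-p)}}.$$

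The inequality $h_{r,n}(p)\ge(8np(1-p))^{-1/2}$ [24, Lemma 17.5.1] gives the claim, with constant $\sqrt{2\pi}<3$. ∎

*Proof of Theorem 7.* Since $d>2s$, we can choose $\theta>0$ with $2\theta^2<\frac12-\frac{2s}{2s+d}$. Put

$$n=\big\lceil N^{2s/(2s+d)}(\log N)^{-d/(2s+d)}\big\rceil,\qquad m=\big\lfloor\theta\sqrt{n\log N}\big\rfloor,\qquad k=n+1 .$$

For large $N$ we have $2\le m\le n/2$ and $k<N$. Both $1/m$ and $(k/N)^{s/d}$ have order $(N\log N)^{-s/(2s+d)}$.

Take $F$ from Lemma 2 with $c=1/2$ and with $m$ in place of $k$. Expand $F=\sum_rv_rh_{r,n}$, and set

$$w(y,r)=\tfrac12-(y-\tfrac12)v_r,\qquad t_N=K(w)\sqrt{\frac{\log N}{2N}} .$$

The argument following (13) shows that $w$ is valid and that

$$\mathbb ET_w-L^*\le b_m+2\,\mathbb E|\eta(\mathbf x_1)-\bar\eta|.\tag{14}$$

Validity and Lemma 3 give (a). For (b), recall that $b_m=O(1/m)$. It remains to bound the local average and the margin.

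*The local average.* For $0<u\le\sqrt d$, partition $[0,1]^d$ into at most $(2\sqrt d/u)^d$ cubes of diameter at most $u$. A sample whose $k$th neighbor is farther than $u$ lies in a cube containing at most $k$ samples. By exchangeability,

$$P[R>u]\le\min\{1,\ (k/N)(2\sqrt d/u)^d\}.$$

Integrating against $su^{s-1}\,du$ and using $s<d$ gives

$$\mathbb E|\eta(\mathbf x_1)-\bar\eta|\le\Lambda\,\mathbb ER^s=O\big((k/N)^{s/d}\big).$$

*The margin.* By construction, $|q-\frac12|\cdot|F(q)-\operatorname{sgn}(q-\frac12)|\le b_m$. So $F$ is within $8b_m$ of a constant on each of $[0,\frac38]$ and $[\frac58,1]$. Markov's inequality for polynomials gives $|F'|=O(m^2b_m)=O(m)$ on these intervals. On $[\frac38,\frac58]$, Bernstein's inequality and $|F|\le1$ give $|F'|\le3m$.

Apply Lemma 5 to $F$ and to

$$F'=n\sum_{r=0}^{n-1}(v_{r+1}-v_r)h_{r,n-1},$$

which has degree at most $m-2$. Since $(m-2)^2/(n-1)\le m^2/n$, we obtain

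$$K(w)=O\big(me^{2m^2/n}\big)=O\big(mN^{2\theta^2}\big).$$

Thus $mt_N=O\big(m^2N^{2\theta^2-1/2}\sqrt{\log N}\big)$, which tends to zero by the choice of $\theta$. So $t_N=o(1/m)$, and (14) gives (b). ∎
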